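# Between differentiation and quadrature: smaller SDC contraction factors by averaged defects

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral deferred correction (SDC) methods come in a differential and a quadrature formulation. We ask whether a defect in between the two gives a better sweep. For Dahlquist's equation with real $z\le 0$ on $n\ge2$ Gauss or Radau IIa points, we consider the worst-case factor by which one sweep reduces the $L^2$ norm of the defect. It is governed by an angle $\Theta<\pi/2$ that depends only on the grid. In either classical formulation, every lower triangular sweep has a factor of at least $\sin\Theta$. A suitable sweep applied to the damped average of both defects achieves $\tan(\Theta/2)$, and no weighting of the defect gets below $\sin(\Theta/2)$. On Radau IIa points, the factors of both classical formulations are at least $1-\mathcal O(\log^{-2}n)$. In contrast, a matrix-weighted mean of the two defects gives a factor below one that is independent of $n$.

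**Keywords** spectral deferred correction · diagonally implicit Runge-Kutta · contraction factor · Arveson distance formula

**Mathematics Subject Classification (2020)** 65L06 · 65F10 · 65M70

## 1 Introduction

Deferred correction methods solve collocation equations by repeated sweeps through the nodes, with one implicit solve per node. The sweeps are driven either by the defect of the differential equation [10] or by that of the Picard equation [9]. Weiser [22] calls these variants DSDC and QSDC, and writes them as one fixed point iteration with two different right hand sides. DSDC can be made exact in the stiff limit and QSDC in the non-stiff limit. He treats the opposite limit by an LU decomposition, and the whole negative real axis by local numerical optimization of the triangular sweep matrices. The right hand side is always one of the two classical ones.

The symmetry of the two formulations suggests looking between them. The sweep structure only requires a triangular left hand side, and the right hand side is a dense combination of nodal values anyway. We show that an intermediate right hand side contracts better, in the $L^2$ norm of the defect, than all sweeps in both classical formulations. For Gauss and Radau IIa points and real $z\le0$, the worst-case one-sweep factors compare as follows, with a grid-dependent angle $\Theta$:

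$$
\underbrace{\sin(\Theta/2)}_{\text{lower bound, any defect}}\;<\;\underbrace{\tan(\Theta/2)}_{\text{achieved, averaged defect}}\;<\;\underbrace{\sin\Theta}_{\text{lower bound, DSDC and QSDC}} .
$$

For four Radau points these numbers are $0.233$, $0.240$ and $0.454$. For many Radau points the difference becomes qualitative. Neither DSDC nor QSDC can contract in this norm uniformly in the number of nodes, whereas a suitably weighted defect does.

Triangular approximations of Runge-Kutta matrices have been studied in [14, 15] and, as preconditioners, in [12, 18]. Diagonal sweeps with prescribed behaviour in the two limits are constructed in [5]. These works give spectral information, limit properties, or computations for particular stage numbers. Multiplying the residual by a constant matrix goes back to Cooper and Butcher [7], who optimized spectral radii for few stages. Smears [19] obtained a condition number bound independent of the degree, and further robust solvers are given in [16, 20]. Those methods leave the nodal basis and are not sweeps. We are not aware of an earlier lower bound covering all triangular sweeps, nor of a sweep with a one-step contraction factor known to be uniform in $n$.

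Section 2 introduces weighted defects and the angle. The three bounds above are proved in Section 3, the behaviour for large $n$ is the subject of Section 4, and Section 5 contains examples.

## 2 SDC sweeps with a weighted defect

### 2.1 The iteration

We scale the time step to $[0,1]$. Let $0<t_1<\dots<t_n\le1$, $n\ge2$, be the Gauss or the Radau IIa points. Their quadrature weights $b_j>0$ integrate $\mathbb P_{2n-2}$ exactly. On $\mathbb R^n$ we use
$$\langle u,v\rangle=\sum_{j=1}^n b_ju_jv_j ,$$
and norms, adjoints and angles refer to this product. We identify $v\in\mathbb R^n$ with its interpolant in $\mathbb P_{n-1}$, so that $\|v\|$ is its $L^2(0,1)$ norm. A matrix $M$ is *accretive* if $\langle Mv,v\rangle\ge0$ for all $v$.

The collocation matrix is given by $(Av)_j=\int_0^{t_j}v\,dt$. Its inverse $D=A^{-1}$ maps the nodal values of $y\in\mathbb P_n$ with $y(0)=0$ to those of $y'$. For Dahlquist's equation $\dot y=zy$, an iterate $y$ has the defect
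$$r=zy-D(y-y_0\mathbf 1).$$
A *sweep* consists of real invertible matrices $\hat D,\hat S,X$, with $\hat D$ and $\hat S$ lower triangular. It replaces $y$ by $y+\delta$, where
$$(\hat D-z\hat S)\,\delta=Xr. \tag{2.1}$$
For every $X$, this takes $n$ successive implicit solves, and the fixed point is the collocation solution.

The choice $X=I$ is DSDC. The choice $X=\hat D_EA$, with the bidiagonal implicit Euler matrix $\hat D_E$, is QSDC [22, Tab. 2.1]. More generally, we call a sweep of *DSDC type* if $X$ is lower triangular, and of *QSDC type* if $XD$ is lower triangular. These two classes contain the Euler, LU and optimized single sweeps of [22].

The new defect is $r-(D-z)\delta=H(z)r$, where
$$H(z)=I-(D-z)(\hat D-z\hat S)^{-1}X .$$
This matrix is similar, via $D-z$, to the error propagation matrix $G(z)$ of [22]. Our objective is
$$J=\sup_{z\le0}\|H(z)\|, \tag{2.2}$$
with $J=\infty$ if $\hat D-z\hat S$ is singular for some $z\le0$. This is the pre-asymptotic objective [22, (4.2)] with unit weight, the error being measured by its defect.

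### 2.2 The differentiation matrix

For Radau points we use the orthonormal coordinates $\tilde v_j=(-1)^j\sqrt{b_j}\,v_j$. The accretivity statement and the weighted identity in the following proof are classical, see [13, IV.12 and IV.14]. Scalar functions act on vectors by nodewise multiplication.

**Lemma 2.1** *$D$ is accretive. For Radau IIa points, its entries in the coordinates $\tilde v$ are*
$$\tilde D_{jk}=\frac{\sqrt{t_j/t_k}}{t_j-t_k}\quad(j\ne k),\qquad \tilde D_{jj}=\frac1{2t_j}+\frac{\delta_{jn}}{2b_n}. \tag{2.3}$$
*Moreover, for these points, $\phi\in C^1(0,1]$ and $g(t)=-\phi(t)/t$,*
$$2\langle D(\phi v),v\rangle=\sum_{j,k}\sqrt{t_jt_k}\;g[t_j,t_k]\,\tilde v_j\tilde v_k+\langle\phi'v,v\rangle+\phi(1)v_n^2, \tag{2.4}$$
*where $g[\cdot,\cdot]$ is the divided difference.*

*Proof* Let $y\in\mathbb P_n$ with $y(0)=0$. Gauss quadrature gives $\langle Dy,y\rangle=y(1)^2/2\ge0$.

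For Radau points, $yy'/t$ and $y^2/t^2$ belong to $\mathbb P_{2n-2}$. Integration by parts therefore yields
$$2\sum_j \frac{b_j}{t_j}y_j(Dy)_j=y_n^2+\sum_j \frac{b_j}{t_j^2}y_j^2 .$$
Comparing coefficients gives the diagonal in (2.3), and $b_jD_{jk}/t_j=-b_kD_{kj}/t_k$ for $j\neq k$. With $\ell(t)=t\prod_j(t-t_j)$ we have
$$D_{jk}=\frac{\ell'(t_j)}{\ell'(t_k)(t_j-t_k)} .$$
Hence $b_j\ell'(t_j)^2/t_j$ is independent of $j$. Since the signs of $\ell'(t_j)$ alternate, (2.3) follows.

For $j\ne k$, (2.3) gives $\tilde D_{jk}\phi(t_k)+\tilde D_{kj}\phi(t_j)=\sqrt{t_jt_k}\,g[t_j,t_k]$. On the diagonal we use $\phi/t=tg'+\phi'$. This proves (2.4). For $\phi=1$, the double sum is $(\sum_j\tilde v_j/\sqrt{t_j})^2$, so $D$ is accretive. ∎

In particular,
$$\|(D-z)v\|^2\ge\|Dv\|^2+z^2\|v\|^2\qquad(z\le0), \tag{2.5}$$
and $D-z$ is invertible.

*Remark 2.1* Consider $\dot y=My+s(t)$ with a constant, self-adjoint, negative semidefinite matrix $M$, as for the heat equation. Expansion in eigenvectors shows that every sweep multiplies the norm of the defect by at most $J$, for all step sizes. By (2.5) and the Cauchy-Schwarz inequality, this norm bounds the iteration error at every node.

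### 2.3 The angle of the grid

For $1\le k<n$ let $V_k=\{v: v_1=\dots=v_k=0\}$, with orthogonal projection $\Pi_k$. A matrix is lower triangular exactly if it leaves all $V_k$ invariant. Spectral differentiation does not, and we measure this by the largest angle between $DV_k$ and $V_k$:
$$\sin\Theta=\max_{1\le k<n}\ \max_{0\ne v\in V_k}\frac{\|(I-\Pi_k)Dv\|}{\|Dv\|}. \tag{2.6}$$

We have $\Theta>0$ because $D_{1n}\neq0$. To see that $\Theta<\pi/2$, let $y\in\mathbb P_n$ vanish at $0,t_1,\dots,t_k$ and satisfy $\Pi_kDy=0$. Then $y'$ has $k$ zeros in $(0,t_k)$ and vanishes at $t_{k+1},\dots,t_n$, so $y=0$. This is the same fact that makes the LU decomposition of $A$ exist, see [14].

## 3 Averaged defects by triangular approximation

### 3.1 Lower bounds

The two limits of $H$ are
$$H(0)=I-D\hat D^{-1}X,\qquad H(-\infty)=I-\hat S^{-1}X .$$
We denote their norms by $h_0$ and $h_\infty$, so that $J\ge\max(h_0,h_\infty)$. The weight $X$ can distribute the angle $\Theta$ between the two limits, but cannot remove it.

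**Theorem 3.1** *On Gauss and Radau IIa points, the following holds for every sweep.*

1. *If $h_0,h_\infty<1$, then $\arcsin h_0+\arcsin h_\infty\ge\Theta$.*
2. *Always $h_0^2+h_\infty^2\ge1-\cos\Theta$, and hence $J\ge\sin(\Theta/2)$.*
3. *For DSDC type, $h_0\ge\sin\Theta$. For QSDC type, $h_\infty\ge\sin\Theta$.*

*Proof* Let $k$ and $v\in V_k$ realize the maximum in (2.6), and put $p=Dv$. Every nonzero element of $V_k$ makes an angle of at least $\Theta$ with $p$. For $q=X^{-1}\hat Dv$ we have
$$(I-H(0))q=p,\qquad (I-H(-\infty))q=\hat S^{-1}\hat Dv\in V_k .$$
If $\|H\|<1$, the angle between $q$ and $(I-H)q$ is at most $\arcsin\|H\|$. The triangle inequality for angles gives the first claim.

The second claim is trivial if $h_0\ge1$ or $h_\infty\ge1$. Otherwise it follows from the first one and
$$\sin^2\alpha+\sin^2\beta=1-\cos(\alpha+\beta)\cos(\alpha-\beta).$$

For DSDC type, $q$ itself lies in $V_k$, so $h_0\ge1$ or $\arcsin h_0\ge\Theta$. For QSDC type, $p-H(-\infty)p=\hat S^{-1}(XD)v\in V_k$, so $\|H(-\infty)p\|\ge\sin\Theta\,\|p\|$. ∎

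As $G(-\infty)=H(-\infty)$, the bound for QSDC type also applies to the $L^2$ norm of the error.

### 3.2 Choosing the weight

From now on $\hat S=I$. For given $\hat D$ we put
$$Y=\hat DA .$$
The weights $X=I$ and $X=Y$ are the DSDC and QSDC choices, with $H(-\infty)=0$ and $H(0)=0$, respectively. The next lemma produces a mean of the two that controls the whole half-axis. It is an explicit instance of the S-procedure and variable elimination from control theory [3].

**Lemma 3.1** *Let $\hat D$ be invertible and lower triangular. Let $N$ be invertible and $\mu>0$ such that for all $u$*

- (a) $\langle NDu,u\rangle\ge0$,
- (b) $\|u-Yu\|^2\le2\langle Nu,Yu\rangle$,
- (c) $\langle N^{-1}u,u\rangle\ge\mu\|u\|^2$.

*With $N^{-*}=(N^{-1})^*$, define*
$$W=I+N^{-1}+N^{-*},\qquad X=(YN^{-1}+N^{-*})\,W^{-1}. \tag{3.1}$$
*Then $(\hat D,I,X)$ is a sweep, $\hat D$ has a positive diagonal, and $J\le(1+2\mu)^{-1/2}$.*

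*Proof* By (c), $W$ is self-adjoint with $W\ge(1+2\mu)I$. Let $z\le0$, and let $r,\delta$ satisfy $(\hat D-z)\delta=Xr$. Put
$$p=D\delta,\qquad q=-z\delta,\qquad r_0=W^{-1}r,\qquad u=N^{-1}r_0-p .$$
The sweep equation reads $Yp+q=YN^{-1}r_0+N^{-*}r_0$. Hence
$$Np=r_0-Nu,\qquad q=N^{-*}r_0+Yu,$$
and the new defect is
$$r^+=r-p-q=r_0+u-Yu .$$
When we expand the following expression, the terms linear in $u$ cancel:
$$\|r^+\|^2+2\langle Np,q\rangle=\langle Wr_0,r_0\rangle+\|u-Yu\|^2-2\langle Nu,Yu\rangle .$$
By (a), $\langle Np,q\rangle=-z\langle ND\delta,\delta\rangle\ge0$. With (b) we obtain
$$\|r^+\|^2\le\langle W^{-1}r,r\rangle\le\frac{\|r\|^2}{1+2\mu}.$$

For $r=0$ this gives $(D-z)\delta=0$ and thus $\delta=0$. So $\hat D-z$ is invertible for all $z\le0$, which means that the diagonal of $\hat D$ is positive. The bound on $J$ follows. Finally, $X$ is invertible because $\|I-X\|=h_\infty<1$. ∎

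### 3.3 Choosing the sweep

If $N$ is a multiple of the identity, (3.1) is a multiple of the plain average $(I+Y)/2$. A matching $\hat D$ is provided by Arveson's distance formula [1], which states that for every matrix $U$
$$\min_{L\text{ lower triangular}}\|U-L\|=\max_{1\le k<n}\|(I-\Pi_k)U\Pi_k\| . \tag{3.2}$$
For real $U$ there is a real minimizer, obtained by taking real parts.

**Theorem 3.2** *On Gauss and Radau IIa points, the minimum of $\|I-LA\|$ over real lower triangular $L$ is $\sin\Theta$. For any minimizer $L$, the sweep*
$$\hat D=\frac{L}{\cos\Theta},\qquad \hat S=I,\qquad X=\frac{\cos\Theta}{1+\cos\Theta}\,(I+\hat DA) \tag{3.3}$$
*satisfies $J\le\tan(\Theta/2)$.*

*Proof* Factorize $D=UL_0$ with $U^*U=I$ and $L_0$ lower triangular. Then $I-LA=(U-LL_0^{-1})U^*$ and $UV_k=DV_k$. By (3.2) and (2.6), the minimum is $\sin\Theta$. Since this is less than one, a minimizer is invertible.

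Let $c=\cos\Theta$. Expanding $\|u-cYu\|^2\le(1-c^2)\|u\|^2$ gives $\|u\|^2+\|Yu\|^2\le\frac2c\langle u,Yu\rangle$, that is,
$$\|u-Yu\|^2\le2\,\frac{1-c}{c}\,\langle u,Yu\rangle .$$
So (b) holds with $N=\frac{1-c}{c}I$. Condition (a) is the accretivity of $D$, and (c) holds with $\mu=\frac c{1-c}$. Formula (3.1) becomes (3.3), and
$$(1+2\mu)^{-1}=\frac{1-c}{1+c}=\tan^2(\Theta/2). \qquad ∎$$

With $\kappa=\tan(\Theta/2)$ we have $\sin\Theta=2\kappa/(1+\kappa^2)>\kappa$. For every $n\ge2$, the sweep (3.3) therefore has a strictly smaller $J$ than the global optimum of both classical types. By Theorem 3.1, it is within a factor $1/\cos(\Theta/2)<\sqrt2$ of the optimum over all sweeps.

*Remark 3.1* No optimization over $z$ is involved. Minimizing $\|I-LA\|$ is a convex problem, and it can be solved by $n-1$ norm-preserving matrix completions with the formulas of [8].

*Remark 3.2* Like the sweeps optimized with unit weight in [22], (3.3) gives up $H(0)=0$. This is unavoidable: $H(0)=0$ means $XD=\hat D$, so the sweep is of QSDC type and $J\ge\sin\Theta$.

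## 4 Contraction on many Radau points

In this section the nodes are the Radau IIa points, and $c,C,C_i$ denote positive constants independent of $n$. Let $w(t)=\sqrt{t(1-t)}$, and let $v'$ be the derivative of the interpolant $v\in\mathbb P_{n-1}$. Integration by parts and exactness of the quadrature give
$$D^*v=-v'+\frac{v_n}{b_n}e_n,\qquad b_n=n^{-2}, \tag{4.1}$$
where $e_n$ is the last unit vector. We will use the $L^2$ Bernstein and Markov inequalities
$$\|wv'\|\le n\|v\|,\qquad\|v'\|\le Cn^2\|v\|. \tag{4.2}$$
The first one follows from Legendre's differential equation. In both, the discrete and the continuous norms agree.

### 4.1 The classical formulations degenerate

**Theorem 4.1** *On $n$ Radau IIa points, $\cos\Theta\le C/\log n$. Consequently, every sweep of DSDC or QSDC type has $J\ge1-C/\log^2n$, and every sweep satisfies*
$$h_0^2+h_\infty^2\ge1-C/\log n .$$

*Proof* It suffices to consider large $n$. Let $Zu=D(wu)/n$. Since $w(1)=0$, (4.1) gives $Z^*v=-wv'/n$, and so $\|Z\|\le1$ by (4.2). Inserting $v=wu/n$ with $u\in V_k$ into (2.6) shows that
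$$\sin\Theta\ge\|(I-\Pi_k)Z\Pi_k\| .$$

With $t=\cos^2(\vartheta/2)$, the interior nodes are the zeros of $P_{n-1}^{(1,0)}(\cos\vartheta)$. By [21, (4.24.2)], they are the zeros of a solution of
$$\frac{d^2u}{d\vartheta^2}+\Big(n^2-\frac3{16(1-t)}+\frac1{16t}\Big)u=0 .$$
For $t\le3/4$ the coefficient exceeds $(n-1)^2$. Sturm's comparison theorem and $|dt/d\vartheta|\le1/2$ show that the gaps between the nodes in a fixed neighbourhood of $1/2$ are at most $\pi/(2(n-1))$.

Choose $k$ with $t_k\le1/2<t_{k+1}$, and let $m=\lfloor\sqrt n\rfloor$. For $1\le i,j\le m$, the nodes $t_{k+1-i}$ and $t_{k+j}$ equal $1/2+\mathcal O(n^{-1/2})$. Thus (2.3) yields
$$-\tilde Z_{k+1-i,\,k+j}=\sqrt{\frac{t_{k+1-i}}{t_{k+j}}}\;\frac{w(t_{k+j})}{n(t_{k+j}-t_{k+1-i})}\ \ge\ \frac{1-Cn^{-1/2}}{\pi(i+j-1)} .$$
The spectral norm is monotone on nonnegative matrices, and the $m\times m$ Hilbert matrix has norm $\pi-\mathcal O(\log^{-2}m)$ [4]. Hence $\sin\Theta\ge1-C/\log^2n$. The remaining claims follow from Theorem 3.1. ∎

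### 4.2 A uniformly contracting sweep

By Theorem 4.1, the bound $\tan(\Theta/2)$ also tends to one. The lower bound $\sin(\Theta/2)$, however, tends to $1/\sqrt2$. We now show that a matrix-valued $N$ keeps $J$ away from one.

*Grid properties.* Let $t_0=0$, $I_k=(t_{k-1},t_k]$ and $\Delta(t)=w(t)/n+n^{-2}$. The standard estimates for Jacobi zeros and Christoffel numbers [17, 21] state that
$$c\,\Delta(t)\le b_k,\ |I_k|\le C\Delta(t)\qquad(t\in\overline{I_k},\ 1\le k\le n). \tag{4.3}$$
In particular, $t_1\ge cn^{-2}$. The Chebyshev-Markov-Stieltjes inequalities, valid for positive $n$-point rules exact on $\mathbb P_{2n-2}$ [11, I.5], read
$$\sum_{i<k}b_i\le t_k\le\sum_{i\le k}b_i . \tag{4.4}$$
From (4.1) and (4.2), with $\Delta$ acting as a diagonal matrix, we get
$$\|D\Delta\|=\|\Delta D^*\|\le C. \tag{4.5}$$

*The basic scheme.* We start from the composite midpoint scheme with step sizes $b_k$,
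$$(Tv)_k=\sum_{i<k}b_iv_i+\tfrac12b_kv_k .$$
It is accretive, since $\langle Tv,v\rangle=\frac12(\sum_ib_iv_i)^2$. Its deviation from $A$ is bounded by the local mesh width, much as in the equivalence of low and high order discretizations [6].

**Lemma 4.1** *$K=A-T$ satisfies $\|\Delta^{-1}K\|\le C$.*

*Proof* Let $\psi(t)=\sum_{t_i<t}b_i-t$. By (4.3) and (4.4), $|\psi|\le C\Delta$ on $(0,1]$. For $Q\in\mathbb P_{2n-2}$ we have
$$\int_0^1\psi Q'\,dt=\int_0^1Q\,dt-\sum_ib_iQ(t_i)=0 .$$
Given $v\in\mathbb P_{n-1}$, put $\eta(t)=\int_0^t\psi v'\,ds$. Then $\eta'$ is $L^2$-orthogonal to $\mathbb P_{n-1}$, and $\|\eta'\|_{L^2}\le C\|v\|$ by (4.2).

Expand $\eta'=\sum_{m\ge n}c_mP_m$ in orthonormal Legendre polynomials on $[0,1]$. We have
$$\int_0^tP_m\,ds=-\frac{w^2P_m'}{m(m+1)},\qquad \int_0^1w^2P_m'P_l'\,dt=m(m+1)\delta_{ml}.$$
Since $\Delta\ge w/n$, it follows that
$$\|\eta/\Delta\|_{L^2}^2\le n^2\sum_{m\ge n}\frac{c_m^2}{m(m+1)}\le\|\eta'\|_{L^2}^2 .$$
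Multiply the trace inequality
$$\eta(t_k)^2\le\frac2{|I_k|}\int_{I_k}\eta^2\,dt+2|I_k|\int_{I_k}\eta'^2\,dt$$
by $b_k/\Delta(t_k)^2$ and sum over $k$. With (4.3) we obtain
$$\sum_kb_k\frac{\eta(t_k)^2}{\Delta(t_k)^2}\le C\|v\|^2 .$$
Finally, integration by parts gives $(Kv)_k=\eta(t_k)-\big(\psi(t_k)+b_k/2\big)v_k$. The coefficient of $v_k$ is bounded by $C\Delta(t_k)$, which proves the claim. ∎

*The sweep.* For parameters $\sigma\ge1$ and $\gamma,\nu>0$ we define
$$
\begin{gathered}
\phi(t)=\frac\sigma n\sqrt{t\Big(1+\frac{\sigma^2}{n^2}-t\Big)},\qquad \Lambda=\operatorname{diag}\big(\phi(t_k)\big),\\
\hat D=(T+\Lambda)^{-1},\qquad N=\nu\,(Y+\gamma I).
\end{gathered} \tag{4.6}
$$

**Theorem 4.2** *There are constants $\sigma,\gamma,\nu$ and $\kappa_*<1$, independent of $n$, such that on $n\ge2$ Radau IIa points the sweep $(\hat D,I,X)$ given by (4.6) and (3.1) satisfies*
$$\|H(z)\|\le\kappa_*\qquad\text{for all } z\le0 .$$

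*Proof* Until $\sigma$ is fixed, all constants are also independent of $\sigma$. Since $t_1\ge cn^{-2}$, we have
$$c\sigma\Delta(t_k)\le\phi(t_k)\le\sigma^2\Delta(t_k). \tag{4.7}$$

*Step 1: the leading part.* Let $a=1+\sigma^2/n^2$. The function
$$g(t)=-\frac{\phi(t)}{t}=-\frac\sigma n\sqrt{a/t-1}$$
is operator monotone on $(0,a)$, because inversion reverses and the square root preserves the order of positive matrices. By Loewner's theorem [2, Ch. V], the matrix $(g[t_j,t_k])_{jk}$ is positive semidefinite. Moreover, for $0<t\le1$,
$$\phi'(t)\ge-\frac\sigma{2n}\sqrt{\frac t{a-t}}\ge-\frac12 .$$
Hence (2.4) shows that $R_0=I+D\Lambda$ satisfies $\langle R_0v,v\rangle\ge\frac34\|v\|^2$. For $Y_0=R_0^{-1}$ this implies
$$\langle Y_0u,u\rangle\ge\tfrac34\|Y_0u\|^2,\qquad\|Y_0\|\le\tfrac43,\qquad\|I-Y_0\|\le1 . \tag{4.8}$$

*Step 2: bounds for $Y^{-1}$.* We have $R:=Y^{-1}=D(T+\Lambda)=R_0-DK$. By (4.5) and Lemma 4.1, $\|DK\|\le C_1$. Together with (4.5) and (4.7), this gives
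$$\langle Rv,v\rangle\ge-C_1\|v\|^2,\qquad\|R\|\le C_2\sigma^2 . \tag{4.9}$$

*Step 3: bounds for $Y$.* Write
$$DK=(R_0-I)\Lambda^{-1}K=R_0E,\qquad E=(I-Y_0)\Lambda^{-1}K .$$
Lemma 4.1, (4.7) and (4.8) give $\|E\|\le C_3/\sigma$. Let $\sigma\ge2C_3$. Then
$$Y=(I-E)^{-1}Y_0,\qquad \|(I-E)^{-1}-I\|\le 2C_3/\sigma .$$
Therefore $\|Y\|\le3$ and
$$\langle Yu,u\rangle\ge\frac34\|Y_0u\|^2-\frac{2C_3}\sigma\|Y_0u\|\,\|u\|\ge-\frac{4C_3^2}{3\sigma^2}\|u\|^2 . \tag{4.10}$$

*Step 4: choice of the constants.* Put $\gamma=1/(2C_1)$. Fix $\sigma\ge\max(1,2C_3)$ so large that $4C_3^2/(3\sigma^2)\le\gamma/2$, and put $\nu=(1+C_2\sigma^2)^2$. We check the conditions of Lemma 3.1.

(a) The matrix $T+\Lambda$ is accretive, and so is its inverse $\hat D$. Hence $ND=\nu(\hat D+\gamma D)$ is accretive.

(b) With $v=Yu$, (4.9) yields
$$2\langle Nu,Yu\rangle=2\nu\big(\|v\|^2+\gamma\langle Rv,v\rangle\big)\ge\nu\|v\|^2\ge\|Rv-v\|^2=\|u-Yu\|^2 .$$

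(c) By (4.10) and $\|Y\|\le3$,
$$\langle Nu,u\rangle\ge\frac{\nu\gamma}2\|u\|^2\ge\mu\|Nu\|^2,\qquad\mu=\frac{\gamma}{2\nu(3+\gamma)^2}.$$
So $N$ is invertible and (c) holds.

The constant $\mu$ does not depend on $n$, and the claim follows with $\kappa_*=(1+2\mu)^{-1/2}$. ∎

For the problems of Remark 2.1, $\mathcal O(\log\varepsilon^{-1})$ sweeps thus reduce the defect by a factor $\varepsilon$. This count is independent of the number of nodes, the step size and the spatial mesh, and the defect decreases in every sweep. The weights are uniformly well conditioned, since $\|I-X\|\le\kappa_*$.

## 5 Examples

### 5.1 Two Radau points

Here $b=(3/4,1/4)$ and $\cos\Theta=5/(2\sqrt7)$. With
$$A=\frac1{12}\begin{pmatrix}5&-1\\9&3\end{pmatrix},\qquad \hat D=\frac1{\sqrt7}\begin{pmatrix}6&0\\-9&7\end{pmatrix},\qquad Y=\hat DA=\frac1{2\sqrt7}\begin{pmatrix}5&-1\\3&5\end{pmatrix},$$
the matrix $\hat D$ is accretive, and $Y$ is a rotation by $\Theta$ with respect to $\langle\cdot,\cdot\rangle$.

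Take $N=s(I+Y)$ with $s=\tan^2(\Theta/2)$. Then $ND=s(D+\hat D)$ is accretive. Conditions (b) and (c) of Lemma 3.1 hold with equality, where $\mu=1/(2s)$. Using $(I+Y)^2=2(1+\cos\Theta)Y$, formula (3.1) becomes $X=(I+Y)/2$, and $J\le\sin(\Theta/2)$.

By Theorem 3.1, the undamped average of the two defects is therefore optimal among all sweeps on this grid. In particular, the general lower bound is attained.

### 5.2 The bounds for few nodes

Partition $\tilde D$ into blocks after the $k$-th row and column. Then $\tan\Theta$ is the maximum over $k$ of the spectral norm of $\tilde D_{12}\tilde D_{22}^{-1}$, where the indices now refer to blocks. Evaluating this with (2.3) gives Table 5.1. In these cases, the averaged defect nearly halves the best conceivable classical factor and is within 3% of the optimum.

| $n$ | $\tan\Theta$ | DSDC and QSDC: $J\ge\sin\Theta$ | sweep (3.3): $J\le\tan(\Theta/2)$ | any sweep: $J\ge\sin(\Theta/2)$ |
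|---|---|---|---|---|
| 2 | 0.346 | 0.327 | 0.168 | 0.166 |
| 3 | 0.462 | 0.419 | 0.220 | 0.215 |
| 4 | 0.509 | 0.454 | 0.240 | 0.233 |

**Table 5.1** Rounded bounds for the objective (2.2) on Radau IIa points.

## Conclusion

Measured by the one-sweep contraction of the defect for real $z\le0$, the differential and the quadrature formulation of SDC are the two extreme ways of assigning one angle to the non-stiff and the stiff limit. Sharing the angle requires no additional implicit solves. It gives a smaller factor on all Gauss and Radau IIa grids with at least two nodes, and on Radau IIa grids it permits contraction that is uniform in the number of nodes.

The results have limits. The lower bounds concern the norm of a single sweep, not spectral radii or blocks of sweeps. Complex spectra, time-dependent Jacobians and nonlinear problems are not covered. The constant $\kappa_*$ is not evaluated, and the proof would give a value close to one, so (3.3) is the construction to use for moderate $n$. For Radau IIa points, the optimal value of $J$ lies between $1/\sqrt2-o(1)$ and $\kappa_*$ as $n\to\infty$. Whether it converges to $1/\sqrt2$ remains open.

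## References

1. W. Arveson. Interpolation problems in nest algebras. *J. Funct. Anal.*, 20:208–233, 1975.
2. R. Bhatia. *Matrix Analysis*. Springer, 1997.
3. S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.
4. N.G. de Bruijn and H.S. Wilf. On Hilbert's inequality in $n$ dimensions. *Bull. Amer. Math. Soc.*, 68:70–73, 1962.
5. G. Čaklović, T. Lunet, S. Götschel, and D. Ruprecht. Improving efficiency of parallel across the method spectral deferred corrections. arXiv:2403.18641, 2024.
6. C. Canuto. Stabilization of spectral methods by finite element bubble functions. *Comput. Methods Appl. Mech. Engrg.*, 116:13–26, 1994.
7. G.J. Cooper and J.C. Butcher. An iteration scheme for implicit Runge-Kutta methods. *IMA J. Numer. Anal.*, 3:127–140, 1983.
8. C. Davis, W.M. Kahan, and H.F. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. *SIAM J. Numer. Anal.*, 19:445–469, 1982.
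9. A. Dutt, L. Greengard, and V. Rokhlin. Spectral deferred correction methods for ordinary differential equations. *BIT*, 40:241–266, 2000.
10. R. Frank and C.W. Überhuber. Iterated defect correction for the efficient solution of stiff systems of ordinary differential equations. *BIT*, 17:146–159, 1977.
11. G. Freud. *Orthogonal Polynomials*. Pergamon, 1971.
12. M.J. Gander and M. Outrata. Spectral analysis of implicit $s$-stage block Runge-Kutta preconditioners. *SIAM J. Sci. Comput.*, 46:A2047–A2072, 2024.
13. E. Hairer and G. Wanner. *Solving Ordinary Differential Equations II*. Springer, 2nd edition, 1996.
14. W. Hoffmann and J.J.B. de Swart. Approximating Runge-Kutta matrices by triangular matrices. *BIT*, 37:346–354, 1997.
15. P.J. van der Houwen and J.J.B. de Swart. Triangularly implicit iteration methods for ODE-IVP solvers. *SIAM J. Sci. Comput.*, 18:41–55, 1997.
16. S. Leveque, L. Bergamaschi, Á. Martínez, and J.W. Pearson. Parallel-in-time solver for the all-at-once Runge-Kutta discretization. *SIAM J. Matrix Anal. Appl.*, 45:1902–1928, 2024.
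17. P. Nevai. Orthogonal polynomials. *Mem. Amer. Math. Soc.*, 18(213), 1979.
18. M.M. Rana, V.E. Howle, K. Long, A. Meek, and W. Milestone. A new block preconditioner for implicit Runge-Kutta methods for parabolic PDE problems. *SIAM J. Sci. Comput.*, 43:S475–S495, 2021.
19. I. Smears. Robust and efficient preconditioners for the discontinuous Galerkin time-stepping method. *IMA J. Numer. Anal.*, 37:1961–1985, 2017.
20. B.S. Southworth, O. Krzysik, W. Pazner, and H. De Sterck. Fast solution of fully implicit Runge-Kutta and discontinuous Galerkin in time for numerical PDEs, Part I: the linear setting. *SIAM J. Sci. Comput.*, 44:A416–A443, 2022.
21. G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.
22. M. Weiser. Faster SDC convergence on non-equidistant grids by DIRK sweeps. *BIT*, 55:1219–1241, 2015.
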